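# Weighted cutting planes for protecting a power grid against cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the valid inequality of Bienstock and Mattia for their multi-round model of cascading blackouts. Our inequalities hold whenever the flows in an island depend only on the history of that island, and one of them can replace exponentially many of the earlier ones. For integer supplies and demands they capture, within a factor $O(1+\log\Delta^*)$, every inequality that follows from the islands and critical edges of one simulated cascade. Here $\Delta^*$ is the amount by which that cascade misses the demand target. For the earlier inequalities the factor can be linear in $\Delta^*$.

## 1 Motivation

Bienstock and Mattia [2] study the problem of upgrading a cheapest set of lines so that a power grid still serves most of its demand after a cascade of overloads. Their cutting-plane algorithm simulates the cascade under a candidate plan $y^*$. If the plan fails, the algorithm adds an inequality that cuts it off.

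Good inequalities are hard to find because the problem is not monotone: protecting one more line can make a cascade worse. The main theorem of [2], Theorem 3.11, provides a *clause*, that is, an inequality

$$\sum_{e\in A_0}y_e+\sum_{e\in A_1}(1-y_e)\ \ge\ 1$$

with $A_0$ and $A_1$ disjoint. A clause asks for one change in the plan, however badly the plan has failed. We show how to ask for changes in proportion to the demand that must be recovered.

### 1.1 This paper

Throughout, we assume that the rule determining the power flows is *local*, as defined in Section 2. The proof in [2] uses the same property. Our results are as follows.

(a) We give a family of weighted valid inequalities, called *guard inequalities* (Theorem 3.4). Every inequality of [2, Theorem 3.11] is dominated, coefficient by coefficient, by an explicit member of this family. This remains true after both post-processing steps of [2] (Corollary 3.5).

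(b) In the DC model, one guard inequality can describe the convex hull of feasible plans on an instance where any algorithm using only clauses needs exponentially many cuts (Proposition 2.4).

(c) We identify a polytope $P$ whose valid inequalities are exactly those that follow, for all local flow rules, from the islands and critical edges of one simulation. Its 0/1 points are the 0/1 solutions of the guard inequalities (Theorem 3.6).

(d) For integer supplies and demands, the guard inequalities describe $P$ within a factor $O(1+\log\Delta^*)$, and they can be separated within this factor in polynomial time (Theorem 4.1). Even the set of all valid clauses can lose a factor $(\Delta^*+1)/2$.

### 1.2 Prior work

The closest work is [2], which we cite with the numbering of its August 2006 version. We know of no later strengthening of its Theorem 3.11, and the induction in our Lemma 3.2 is modelled on its proof. Bienstock and Verma [3] strengthen Benders cuts for the related $N-k$ problem.

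Clauses are the usual cuts in logic-based and combinatorial Benders decomposition [12], [6]. Forbes et al. [7] derive weighted cuts from simulations, under a monotonicity assumption that fails here.

Two ingredients of our inequality come from network design. Terminals receive cuts of their own in the dicut collection inequalities of [13], and coefficients are truncated at the residual requirement in the knapsack-cover inequalities of [4]. Section 4 uses the moats and the degree argument of Goemans and Williamson [9], with vertex budgets as in [1]. It passes from rounding to separation in the manner of [4] and [5].

When the cascade has two rounds and no demand may be lost, optimizing over $P$ is the generalized point-to-point connection problem. Logarithmic approximations appear in [11] and [8], and Zhao and Xiao [14] obtain the ratio $8+\varepsilon$. We do not improve that ratio. Theorem 4.1 bounds the gap of an explicit family of inequalities, for any number of rounds and any demand target.

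## 2 The cascade model

Let $G=(V,E)$ be the network. For $X\subseteq V$, let $\Gamma_X$ be the total demand and $\Omega_X$ the total generator capacity in $X$, and put $b(X)=\Gamma_X-\Omega_X$. An *island* is a connected component, regarded as a subgraph. An island with node set $X$ serves $\min\{\Gamma_X,\Omega_X\}$ units of demand. We therefore define the *loss* of a partition $\Pi$ of $V$ as

$$\ell(\Pi)=\sum_{J\in\Pi}\max\{b(J),0\}.$$

We call $J$ a *deficit* class if $b(J)>0$ and a *surplus* class if $b(J)<0$. If $\Pi'$ is coarser than $\Pi$, then

$$\ell(\Pi)-\ell(\Pi')=\sum_{N\in\Pi'}\min\Big\{\sum_{J\subseteq N\text{ deficit}}|b(J)|,\ \sum_{J\subseteq N\text{ surplus}}|b(J)|\Big\},\tag{1}$$

where $J$ ranges over $\Pi$. In particular, merging classes never increases the loss.

A plan is a vector $y\in\{0,1\}^E$. Edge $e$ has capacity $u_e$ if $y_e=0$. If $y_e=1$ it is *protected* and has capacity $u_e^{new}>u_e$. We fix one scenario $S\subseteq E$, since an inequality valid for one scenario remains valid when there are more.

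**Procedure 2.1** *CASCADE MODEL OF [2]*

**Input:** a plan $y$, an integer $R\ge1$, a parameter $0\le\alpha\le1$, and initial values $s^0_e$.

**Initialize:** $G^1=G-S$.

**For** $r=1,\dots,R-1$:

1. Compute the power flows $p^r$ in $G^r$.
2. Set $s^r_e=\alpha|p^r_e|+(1-\alpha)s^{r-1}_e$ for each edge $e$ of $G^r$.
3. Obtain $G^{r+1}$ by removing each edge $e$ for which $s^r_e$ exceeds its capacity.

We write $G^r(y)$ to indicate the plan. Let $\mu$ be the fraction of demand that must be served, and put $\lambda=(1-\mu)\Gamma_V$. The plan is *feasible* if the islands of $G^R(y)$ have loss at most $\lambda$.

The *history* of an island $K$ of $G^r$ is the sequence of islands of $G^1,\dots,G^r$ that contain $K$.

**Assumption (locality).** In Step 1, the flows on each island are a fixed function of its history.

The linear program used for Step 1 in [2] splits into one program per island, because every island must serve all that it can. It gives a local rule provided it is feasible and ties are broken by a fixed rule within each island.

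### 2.1 The inequality of Bienstock and Mattia

Fix an infeasible plan $y^*$ and a round $\hat r\le R$ at which its loss exceeds $\lambda$. We call its cascade the *reference* cascade. The islands of $G^{\hat r}(y^*)$ are the *final islands*, and $\Pi^*$ is the partition they define. Put $\Delta^*=\ell(\Pi^*)-\lambda$.

A partition $\Pi$ is *admissible* if its classes are unions of final islands and $\ell(\Pi)>\lambda$.

**Notation 2.2** *Let $t_e$ be the first round $r$, $1\le r<\hat r$, in which $s^r_e>u_e$ in the reference cascade, if there is one. In that case let $h_e$ be the union of the node sets of the one or two islands of $G^{t_e+1}(y^*)$ containing the ends of $e$. The edge $e$ is **critical** if $t_e$ exists and $s_e^{t_e}\le u_e^{new}$. The set of critical edges is $C$.*

**Notation 2.3** *Put $z_e=y_e$ if $y^*_e=0$, and $z_e=1-y_e$ if $y^*_e=1$.*

In this notation, Theorem 3.11 of [2] reads as follows. Let $\Pi$ be admissible, and let $Z$ be the set of edges with $y^*_e=0$ for which $h_e$ is defined and meets at least two classes. Then

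$$\sum_{e\in Z}z_e+\sum_{e:\,y^*_e=1}z_e\ \ge\ 1\tag{2}$$

is valid. The two post-processing steps of [2] delete the terms with $s_e^{t_e}>u_e^{new}$, and the terms of the second sum with $t_e=\hat r-1$. Further deletion rules are mentioned there without being stated. The next example shows a limit to all such rules.

### 2.2 An example

The network consists of two stars, each with $k$ leaves. In the first, the center is a generator of capacity $k$ and each leaf has demand 1. In the second, the center has demand $k$ and each leaf is a generator of capacity 1. Generators have lower limit zero.

Leaf $i$, $1\le i\le 2k$, is joined to its center by two parallel edges $e_i,e_i'$ of equal reactance. One more edge joins the centers. All capacities are $2/3$, and protection doubles them at unit cost. Initially each star edge carries $1/2$ and the edge between the centers carries nothing. The scenario removes all edges except the $e_i$. We take $\alpha=1$, $\mu=1/2$ and $R\ge2$, and use the DC model of [2].

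In every round, each remaining edge $e_i$ must carry one unit. So it is removed after round 1 if it is unprotected, and never otherwise. Each removal loses one unit of demand, and $\lambda=k$. Hence a plan is feasible exactly when

$$\sum_{i=1}^{2k}y_{e_i}\ \ge\ k.\tag{3}$$

Together with $0\le y\le1$, this describes the convex hull of the feasible plans.

**Proposition 2.4** *In this example the optimal cost is $k$, while the linear relaxation given by all valid clauses has value less than 2. A 0/1 program whose constraints are valid clauses needs at least $\binom{2k}{k-1}$ of them to have value $k$.*

*Proof.* In a valid clause, $A_0$ contains at least $k+1$ of the $e_i$. Otherwise the plan that protects exactly the edges outside $A_0$ is feasible and violates the clause. So the vector equal to $1/(k+1)$ on the $e_i$ and to zero elsewhere satisfies all valid clauses.

For the same reason, a valid clause cuts off at most one of the plans that protect $k-1$ of the $e_i$ and nothing else. All these plans must be cut off. ■

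For $y^*=0$ we have $\Delta^*=k$, so the clauses lose a factor of at least $(\Delta^*+1)/2$.

## 3 A weighted inequality

### 3.1 Comparing two cascades

We first show that changing the protection of a critical edge $e$ can do no better than hold the set $h_e$ together. Changes on other edges add nothing to this bound.

**Definition 3.1** *For a partition $\Pi$ and $F\subseteq C$, let $\Pi\vee F$ be the finest coarsening of $\Pi$ in which each $h_e$, $e\in F$, lies in one class. The set $F$ is a **repair** if $\ell(\Pi^*\vee F)\le\lambda$.*

**Lemma 3.2** *Let $y$ be a plan and $F(y)=\{e\in C:y_e\ne y^*_e\}$. Every island of $G^{\hat r}(y)$ lies in a class of $\Pi^*\vee F(y)$. Consequently, if $y$ is feasible then $F(y)$ is a repair.*

*Proof.* Call an island of $G^r(y)$ *faithful* if it is also an island of $G^r(y^*)$, with the same history. We show by induction on $r\le\hat r$ that every island of $G^r(y)$ is faithful or lies in a class of $\Pi^*\vee F(y)$. For $r=\hat r$ this gives the first assertion, and the second then follows from (1).

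All islands are faithful for $r=1$. If an island lies in a class, then so do its later pieces. It remains to consider the pieces of a faithful island $K$ of round $r<\hat r$.

By locality, the values $s^1,\dots,s^r$ on $K$ agree in the two cascades. Let $F_K$ consist of the edges of $K$ that are removed after round $r$ in exactly one cascade. An edge $e\in F_K$ satisfies $y_e\neq y^*_e$ and $u_e<s^r_e\le u_e^{new}$. Also $s^i_e\le u_e$ for $1\le i<r$, because $e$ is still present in the cascade where it is unprotected. Thus $t_e=r$ and $e\in F(y)$.

Let $K'$ be an island of $G^{r+1}(y)$ inside $K$. If no edge of $F_K$ has an end in $K'$, then $K'$ is faithful. Otherwise add $F_K$ to $G^{r+1}(y^*)$. In the resulting graph, $K'$ lies in a component $N$ that contains an edge of $F_K$. The reference islands in $N$ are connected by edges of $F_K$, and each contains an end of such an edge. So the node set of $N$ is the union of a connected family of sets $h_e$ with $e\in F(y)$. It therefore lies in one class. ■

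### 3.2 Guard inequalities

In the example, each leaf accounts for one unit of recovered demand on its own edge. This is done by the deficit side in one star and by the surplus side in the other. The general definition allows both.

**Definition 3.3** *A **guard system** for an admissible partition $\Pi$ assigns a set $A_J\subseteq C$ to each class $J$, subject to the following condition. If $F\subseteq C$, and a deficit class $J$ and a surplus class $J'$ lie in the same class of $\Pi\vee F$, then $F$ meets $A_J\cup A_{J'}$.*

We say that $J$ *guards* the edges of $A_J$. For each pair $J,J'$ it suffices to test the single set $F=C\setminus(A_J\cup A_{J'})$.

Put $\Delta=\ell(\Pi)-\lambda$. The *guard inequality* is

$$\sum_{e\in C}a_ez_e\ \ge\ \Delta,\qquad\text{where}\quad a_e=\min\Big\{\Delta,\ \sum_{J:\,e\in A_J}|b(J)|\Big\}.\tag{4}$$

**Theorem 3.4** *Assume that the flow rule is local. For every admissible partition and every guard system, (4) holds for the incidence vector of every repair. Hence it is valid for all feasible plans, and it is violated by $y^*$.*

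*Proof.* Let $F$ be a repair. The partition $\Pi'=\Pi\vee F$ is coarser than $\Pi^*\vee F$, so $\ell(\Pi)-\ell(\Pi')\ge\Delta$.

Say that $J\in\Pi$ is *hit* if $F$ meets $A_J$. Within any class of $\Pi'$, either all deficit classes or all surplus classes are hit, by Definition 3.3. Thus (1) gives

$$\sum_{e\in F}\ \sum_{J:\,e\in A_J}|b(J)|\ \ge\ \sum_{J\text{ hit}}|b(J)|\ \ge\ \Delta .$$

If $a_e=\Delta$ for some $e\in F$, then (4) holds at once. Otherwise the left-hand side above equals $\sum_{e\in F}a_e$, and again (4) holds. Validity for feasible plans follows from Lemma 3.2. Finally, $z=0$ at $y^*$. ■

For any admissible $\Pi$ there is a *basic* guard system. A deficit class $J$ guards the critical edges $e$ for which $h_e$ meets both $J$ and its complement, and the other classes guard nothing. The condition holds because $J$ cannot be merged with another class without such an edge.

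**Corollary 3.5** *For every admissible $\Pi$, the basic guard inequality divided by $\Delta$ has no coefficient larger than the corresponding coefficient of (2), even after both post-processing steps.*

*Proof.* We have $a_e/\Delta\le1$. If $a_e>0$, then $e$ is critical and $h_e$ meets two classes, so $z_e$ occurs in (2). Since $e$ is critical, this term could be deleted only if $y^*_e=1$ and $t_e=\hat r-1$. But then $e$ belongs to $G^{\hat r}(y^*)$, so $h_e$ is a single final island and meets only one class. ■

In the example of Section 2.2, take $y^*=0$ and $\Pi=\Pi^*$, and let each leaf guard its own edge. The two centers are never merged, so this is a guard system. Its inequality is (3). Thus a single cut, obtained from the first simulation, solves the instance.

### 3.3 What one simulation can prove

The *record* of the reference cascade consists of:

- the nodes with their supplies and demands, and the numbers $\mu$, $R$ and $\hat r$;
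- the node sets of the islands in rounds $1,\dots,\hat r$;
- the critical edges, each with its ends, $t_e$ and $y^*_e$.

The record determines the repairs and the guard inequalities. Let $P\subseteq[0,1]^C$ be the convex hull of the incidence vectors of the repairs.

**Theorem 3.6** *An inequality in the variables $z_e$, $e\in C$, is valid for every instance with a local flow rule and the given record if and only if it is valid for $P$. Moreover, a 0/1 vector lies in $P$ if and only if it satisfies all guard inequalities.*

*Proof.* If $F$ is not a repair, then $\Pi^*\vee F$ is admissible, and its basic guard inequality has $a_e=0$ for all $e\in F$. With Theorem 3.4, this proves the second assertion.

By Lemma 3.2, the first assertion follows once we construct an instance with the given record in which $y$ is feasible whenever $F(y)$ is a repair.

Let $M=\Gamma_V$. The new network contains the critical edges, with $u=2M$ and $u^{new}=5M$. It also contains two parallel copies $e',e''$ of each edge $e$ of $G^1$, with $u=5M$ and $u^{new}=6M$. The scenario is empty, $\alpha=1$, and $y^*$ is zero on the copies. For a reference island $K$, let $\widetilde K$ consist of its nodes, its critical edges and the copies of all its edges. Call a history *old* if it has the form $(\widetilde K^1,\dots,\widetilde K^r)$ for a reference history $(K^1,\dots,K^r)$.

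In every island, route the served demand on a spanning tree chosen by a fixed rule. This puts at most $M$ on each edge. If the history is old and $r<\hat r$, add the following circulations for each edge $e$ of $K^r$, all oriented the same way on $e'$:

- $4M$ around $e,e'$, if $e\in C$ and $t_e=r$;
- $8M$ around $e'',e'$, if the reference cascade removes $e$ after round $r$;
- $8M$ around $e,e'$, if the reference cascade removes $e$ after round $r$, and $e\in C$ with $t_e<r$.

This rule is local. In an island that receives circulations, a critical edge with $t_e=r$ carries between $3M$ and $5M$, so it survives exactly when it is protected. Any other edge carries at least $7M$ if its original is removed in the reference cascade, and at most its unprotected capacity otherwise. By induction, the islands under $y^*$ are the graphs $\widetilde K$, and the record is the given one.

Now run any plan $y$. No edge is removed from round $\hat r$ on, and an island whose history is not old never loses another edge. A copy can be removed only in the round in which the reference cascade removes its original. Hence each reference island of round $r$ has all its nodes in one island of round $r$ under $y$. In particular, the final islands stay connected.

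Let $e\in F(y)$, and consider the island of round $t_e$ that contains $h_e$. If its history is not old, then $h_e$ stays connected. If it is old, then $e$ has the opposite fate to the one in the reference cascade. Either $e$ now survives and joins the reference islands forming $h_e$, or it is now removed and $h_e$ is a single reference island. In both cases $h_e$ lies in one island of round $t_e+1$. The history of that island is not old, because of $e$. So again $h_e$ stays connected.

The loss under $y$ is therefore at most $\ell(\Pi^*\vee F(y))$. ■

The flow rule just constructed conserves flow and serves $\min\{\Gamma,\Omega\}$ in every island, but it is not the DC rule. Inequalities that use the reactances or the numerical capacities may be stronger than those of $P$.

## 4 Separating inequality (4)

In this section supplies and demands are integers. We may then round $\lambda$ down to an integer without changing the feasible plans or the repairs, and we do so. Put

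$$\kappa=34\,\big(1+\lceil\log_2\Delta^*\rceil\big).$$

**Theorem 4.1** *Suppose that supplies, demands and $\lambda$ are integers. Given the record and a rational $\bar z\in[0,1]^C$, one can in polynomial time either find a guard inequality violated by $\bar z$, or correctly conclude that the vector $(\min\{1,\kappa\bar z_e\})_{e\in C}$ lies in $P$.*

In particular, if $c\ge0$ and $c^Tz\ge c_0$ is valid for $P$, then the guard inequalities imply $c^Tz\ge c_0/\kappa$ on $[0,1]^C$.

The proof tries to build a cheap repair step by step. Each step either recovers demand at a low price or produces a violated guard inequality.

### 4.1 An auxiliary graph

Let $H$ have one vertex for each pair $(r,K)$, where $2\le r\le\hat r$ and $K$ is an island of $G^r(y^*)$. We say that this vertex *contains* the nodes of $K$. The edge set of $H$ is $C$. Edge $e$ joins the vertices of round $t_e+1$ that contain its ends, and it may be a loop.

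**Lemma 4.2** *Let $F\subseteq C$, and let $v,v'$ be nodes in different final islands. They lie in the same class of $\Pi^*\vee F$ if and only if $H$ has a walk with at least one edge, and all edges in $F$, from a vertex containing $v$ to a vertex containing $v'$.*

*Proof.* For each component of $(V(H),F)$ that has an edge, form the union $U$ of its islands. This is the union of a connected family of sets $h_e$, so it lies in one class of $\Pi^*\vee F$.

If the component belongs to round $r$, then its edges are present in $G^{r-1}(y^*)$. So $U$ lies inside a single island of each earlier round. Sets $U$ of the same round are disjoint. It follows that the sets $U$ and the final islands form a laminar family. Each $h_e$ with $e\in F$ lies in a member of this family, so the maximal members are exactly the classes of $\Pi^*\vee F$. ■

### 4.2 Growing clusters

Give the edges of $H$ costs $c_e\ge0$ and its vertices weights $w_x\ge0$. For a subgraph $T$, let $c(T)$ be the cost of its edges and $w(T)$ the weight of its vertices. Let $\delta(X)$ be the set of edges with exactly one end in $X$.

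**Procedure 4.3** *CLUSTER GROWTH* ([9], [1])

**Initialize:** each vertex $x$ is a cluster and has budget $w_x$. Each cluster $X$ starts with $\eta_X=0$.

1. A cluster is *active* if one of its vertices has budget left. Every active cluster $X$ raises $\eta_X$ at unit rate. Its lowest-numbered vertex with budget left pays for the increase.
2. Whenever an edge $e$ between two current clusters satisfies $\sum_{X:\,e\in\delta(X)}\eta_X=c_e$, merge them into a new cluster and add $e$ to a forest. Simultaneous merges are done one at a time.

There are at most $2|V(H)|$ times at which a merge occurs or a budget runs out. We call all other positive times *regular*. The clusters, past and present, form a laminar family, and each spans a subtree of the forest. At all times,

$$\sum_{X:\,e\in\delta(X)}\eta_X\le c_e\qquad\text{for every edge }e.\tag{5}$$

An active cluster may be very large. We need to know that weight can be collected cheaply starting from any one of its vertices.

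**Lemma 4.4** *Suppose that $x$ lies in a cluster that is active at a regular time $\tau$. Then one can find in polynomial time a tree $Q$ containing $x$ with $w(Q)\ge\tau$ and $c(Q)\le5\tau$.*

*Proof.* Stop the procedure at time $\tau$. For any cluster $X$, past or present, and any $x\in X$, put

$$d_X(x)=\sum_{Y\subseteq X:\ x\in Y}\eta_Y,\qquad \rho(X)=\max_{x\in X}d_X(x)\le\tau .$$

Let $L(X)$ be the set of vertices of $X$ that had budget left when $X$ was formed. Call a subtree $T$ of the forest inside $X$ *closed* if $L(Y)\subseteq T$ for every cluster $Y\subseteq X$ that meets $T$. The whole tree on $X$ is closed, and so is a nonempty intersection of closed subtrees. Hence for $x,x'\in X$ there is a smallest closed subtree $T_X(x,x')$ containing both. It can be computed by repeatedly adding the required vertices and the forest paths to them.

**Claim 1.** The tree $T=T_X(x,x')$ satisfies $d_X(x')\le w(T)$ and $c(T)+d_X(x)+d_X(x')\le2w(T)$.

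*Proof of Claim 1.* Let $\eta(T)$ be the sum of $\eta_Y$ over the clusters $Y\subseteq X$ that meet $T$. Each such $\eta_Y$ is paid by vertices of $L(Y)\subseteq T$. Thus $d_X(x')\le\eta(T)\le w(T)$.

Let $\deg Y$ be the number of edges of $T$ in $\delta(Y)$, plus one if $x\in Y$, plus one if $x'\in Y$. Forest edges satisfy (5) with equality, so

$$c(T)+d_X(x)+d_X(x')=\sum_{Y\subseteq X}\eta_Y\deg Y.$$

Consider a regular time before $X$ is merged into a larger cluster, and suppose that $j$ current clusters meet $T$. Contracting them turns $T$ into a tree on $j$ vertices, so their degrees sum to $2j$.

Every inactive cluster $Y$ among them has degree at least 2. Otherwise $Y$ is a leaf of the contracted tree containing neither $x$ nor $x'$. Any cluster $Y'\supsetneq Y$ is formed later, so $L(Y')\cap Y=\emptyset$. Then $T-Y$ is closed, contrary to the choice of $T$.

The active clusters meeting $T$ therefore have total degree at most twice their number. Integrating over time bounds the displayed sum by $2\eta(T)\le 2w(T)$. This proves Claim 1.

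**Claim 2.** If $x,x'\in X$ and $0<q\le w(T_X(x,x'))$, then there is a subtree $Q$ of the forest inside $X$ with

$$x\in Q,\qquad w(Q)\ge q,\qquad c(Q)+d_X(x)\le4q+\rho(X).$$

*Proof of Claim 2.* We use induction on $|X|$. For a singleton take $Q=\{x\}$. Otherwise $X$ was formed from $X_1\ni x$ and $X_2$ by an edge $e=x_1x_2$ with $x_i\in X_i$. Write $d_i=d_{X_i}$, so that $c_e=d_1(x_1)+d_2(x_2)$. After cancelling $\eta_X$, the required cost bound becomes

$$c(Q)+d_1(x)\le4q+\max\{\rho(X_1),\rho(X_2)\}.$$

Put $x_i'=x'$ if $x'\in X_i$, and $x_i'=x_i$ otherwise. Define

$$T'=T_{X_1}(x,x_1'),\qquad T''=T_{X_1}(x,x_1),\qquad U=T'\cup T'',\qquad T_2=T_{X_2}(x_2,x_2').$$

Since $L(X)\subseteq L(X_1)\cup L(X_2)$, the tree $U+e+T_2$ is closed in $X$. It contains $x$ and $x'$, so $w(U)+w(T_2)\ge q$.

If $w(T')\ge q$ or $w(T'')\ge q$, apply the induction hypothesis in $X_1$. Otherwise Claim 1 gives

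$$c(U)+d_1(x)+d_1(x_1)\ \le\ 2w(T')+2w(T'')\ \le\ 4\min\{q,w(U)\}.\tag{6}$$

If $w(U)\ge q$, take $Q=U$. If not, apply the induction hypothesis in $X_2$ with the quota $q-w(U)\le w(T_2)$. It gives a tree $Q_2\ni x_2$ of at least that weight with

$$c(Q_2)+d_2(x_2)\le4(q-w(U))+\rho(X_2).$$

Adding this to (6) shows that $Q=U+e+Q_2$ has the required properties. This proves Claim 2.

Now let $X\ni x$ be active at time $\tau$, and let $x'\in X$ have budget left. The cluster of $x'$ has been active throughout, so $d_X(x')=\tau$. By Claim 1 we may apply Claim 2 with $q=\tau$, which gives the lemma. Each inductive step makes at most one recursive call, so the construction takes polynomial time. ■

### 4.3 Recovering demand or finding guards

**Lemma 4.5** *Let $F_0\subseteq C$, $\Pi=\Pi^*\vee F_0$ and $\Delta=\ell(\Pi)-\lambda>0$. Let $c,\bar z\ge0$ be rational vectors with $c=0$ on $F_0$. In polynomial time one can find either*

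*(a) a set $Q\subseteq C$ and a number $0<q\le\Delta$ with $c(Q)\le10q$ and $\ell(\Pi\vee Q)\le\ell(\Pi)-q$, or*

*(b) a guard system for $\Pi$ whose coefficients in (4) satisfy $a^T\bar z\le\frac{16}{5}c^T\bar z$.*

*Proof.* Choose a node $v_J$ in each class $J$ of $\Pi$. We say that $J$ is *at* a vertex $x$ of $H$ if $x$ contains $v_J$. Let $W^+(x)$ be the sum of $|b(J)|$ over the deficit classes at $x$, and let $W^-(x)$ be the same sum over the surplus classes.

Let $Q$ be a connected subgraph of $H$ with at least one edge. Its vertices are disjoint islands of one round, and all classes at these vertices are merged in $\Pi\vee Q$. By (1),

$$\ell(\Pi)-\ell(\Pi\vee Q)\ \ge\ \min\Big\{\sum_{x\in Q}W^+(x),\ \sum_{x\in Q}W^-(x)\Big\}.\tag{7}$$

**Step 1: minority classes.** Let $m(x)=\min\{W^+(x),W^-(x)\}$. Choose a sign attaining this minimum, and call the classes of that sign at $x$ the *minority* at $x$.

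Suppose that $m(x)>0$ and some edge $e$ incident with $x$ has $c_e\le10\min\{\Delta,m(x)\}$. Then (7) gives (a) with $Q=\{e\}$ and $q=\min\{\Delta,m(x)\}$. So assume that this never happens. Let every minority class at $x$ guard all edges incident with $x$.

**Step 2: two growth processes.** Disregard the minority at each vertex. Color $x$ red, with weight $W^+(x)$, if deficit classes remain. Color it blue, with weight $W^-(x)$, if surplus classes remain.

Run Procedure 4.3 twice, independently, up to time $\Delta$. In the first run only the red vertices have weight, and in the second only the blue ones. From now on, a regular time is a time in $(0,\Delta)$ that is regular for both runs.

Suppose that at a regular time $\tau$ an active cluster of the red run meets an active cluster of the blue run. Apply Lemma 4.4 in both runs at a common vertex. The union of the two trees is connected and costs at most $10\tau$. It has weight at least $\tau$ of each color, and in particular it has an edge. So (7) gives (a) with $q=\tau$. We may therefore assume that

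$$\text{at regular times, active red clusters are disjoint from active blue clusters.}\tag{8}$$

**Step 3: the remaining guards.** Call a colored vertex *light* if its budget runs out by time $\Delta$, and *heavy* otherwise. Write $\bar z(\delta(X))=\sum_{e\in\delta(X)}\bar z_e$.

For a light vertex $x$, consider the clusters that $x$ pays for at regular times. Let $X_x$ be one that minimizes $\bar z(\delta(X))$. Next choose a regular time $\theta$ that minimizes the sum of $\bar z(\delta(X))$ over the active red clusters. For a heavy red vertex $x$, let $X_x$ be its red cluster at time $\theta$.

Whenever $X_x$ is defined, every class at $x$ that contributes to the weight of $x$ guards $\delta(X_x)$. The set $A_J$ is the union of everything assigned to $J$, over all vertices at which $J$ lies.

*Verification of the guard condition.* Every guarded edge has positive cost. In Step 1 this holds by assumption. In Step 3 it follows from (5), since $\eta_{X_x}>0$. So no edge of $F_0$ is guarded.

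Suppose that a deficit class $J$ and a surplus class $J'$ are merged in $\Pi\vee F$. By Lemma 4.2 there is a walk with at least one edge, using only edges of $F_0\cup F$, from a vertex $x$ containing $v_J$ to a vertex $x'$ containing $v_{J'}$. It suffices to show that this walk meets $A_J\cup A_{J'}$.

If $J$ is in the minority at $x$, or $J'$ is in the minority at $x'$, then the first or last edge will do. Otherwise $x$ is red and $x'$ is blue, and there are two cases.

- Both vertices are heavy. Then both have budget left at time $\theta$, so $x'\notin X_x$ by (8). The walk meets $\delta(X_x)\subseteq A_J$.
- At least one is light. Suppose that $x$ is light and that $x'$ does not run out of budget before $x$; the other case is symmetric. At a regular time when $x$ pays for $X_x$, the vertex $x'$ still has budget. Again $x'\notin X_x$ by (8), and the walk meets $\delta(X_x)$.

*Bound on the coefficients.* The function $\min\{\Delta,\cdot\}$ is nondecreasing and subadditive, so we may bound the contributions to $a^T\bar z$ separately.

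By Step 1, the minority at each end of $e$ contributes at most $c_e/10$ to $a_e$. The minorities thus contribute at most $c^T\bar z/5$ in total.

In either run, (5) gives

$$\sum_X\eta_X\,\bar z(\delta(X))\le c^T\bar z.\tag{9}$$

A light vertex $x$ pays $w_x$ in total and contributes at most $w_x\bar z(\delta(X_x))$. By the choice of $X_x$, the light vertices of one color together contribute at most the left-hand side of (9). The two colors give at most $2c^T\bar z$.

After truncation, the heavy red vertices contribute at most $\Delta\sum_X\bar z(\delta(X))$, where the sum is over the red clusters active at time $\theta$. By the choice of $\theta$, this is also at most the left-hand side of (9).

Altogether $a^T\bar z\le(\frac15+2+1)\,c^T\bar z$, which is (b). All choices can be made by examining one time between each two consecutive events, so they take polynomial time. ■

### 4.4 Putting the pieces together

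*Proof of Theorem 4.1.* We start with a rounding statement.

**Claim.** Given a rational $c\ge0$ with $c^T\bar z\le1$, one can find in polynomial time either a guard inequality violated by $\bar z$ or a repair $F$ with $c(F)<\kappa$.

*Proof of the claim.* Start with $F_0=\emptyset$. While $\Delta=\ell(\Pi^*\vee F_0)-\lambda$ is positive, apply Lemma 4.5 with costs zero on $F_0$ and $\frac{3}{10}\Delta c_e$ elsewhere.

In case (b) we have $a^T\bar z\le\frac{24}{25}\Delta<\Delta$, and we stop with a violated inequality. In case (a) we add $Q$ to $F_0$. This increases $c(F_0)$ by at most $\frac{100}{3}\cdot\frac q\Delta$. It also merges at least two classes, so there are fewer than $|V|$ such steps.

If case (b) never occurs, we end with a repair. Let $\Delta^*=\Delta_1>\dots>\Delta_j$ be the positive integer values taken by $\Delta$, and put $\Delta_{j+1}=0$. In step $i$ we have $q\le\Delta_i-\Delta_{i+1}$. So the repair costs at most

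$$\frac{100}{3}\sum_{i=1}^{j}\frac{\Delta_i-\Delta_{i+1}}{\Delta_i}\ \le\ \frac{100}{3}\sum_{n=1}^{\Delta^*}\frac1n\ <\ \kappa .$$

This proves the claim.

Now consider the polyhedron

$$D=\{c\ge0:\ c^T\bar z\le1,\ \ c(F)\ge\kappa\text{ for every repair }F\}.$$

Suppose that a rational polyhedron is defined by inequalities of polynomial encoding length and is given by a separation oracle. The ellipsoid method then finds a point in it, or shows that it is empty, in oracle-polynomial time [10, Section 6.4].

We apply this to $D$. At a query point $c$, we first check $c\ge0$ and $c^T\bar z\le1$, and then use the claim. If the claim returns a guard inequality, we stop. Otherwise its repair gives a constraint of $D$ violated by $c$. At a point of $D$ the claim must return a guard inequality. So in polynomial time we either obtain a violated guard inequality or learn that $D$ is empty.

Suppose that $D$ is empty. Then $P$ is nonempty, since otherwise $0\in D$. If $\kappa\bar z\notin P+\mathbb R_+^C$, some $c\ge0$ satisfies $\kappa c^T\bar z<\min_F c(F)$, where the minimum is over the repairs. Scaling $c$ so that this minimum equals $\kappa$ gives a point of $D$, a contradiction.

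Hence $\kappa\bar z\ge p$ for some $p\in P$. Supersets of repairs are repairs, so $P$ contains every point of $[0,1]^C$ that dominates $p$. In particular it contains $(\min\{1,\kappa\bar z_e\})_{e\in C}$. ■

## 5 Open problems

We do not know whether the factor $\kappa$ can be replaced by an absolute constant. The result of [14] is encouraging for the case of two rounds and no lost demand.

By Theorem 3.6, any cut stronger than those of $P$ must use more than locality and the record of one cascade. Reactances are a natural source of such information. Finally, we have not tested the guard inequalities computationally. The basic ones need no further simulation and can be substituted directly for (2) in the algorithm of [2].
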